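# Volume Under the Full Multi-Class ROC Surface: An Exact Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve is easy to compute, has a known chance level, and equals the probability of success in a forced-choice experiment. Its direct extension to $C$ classes is the volume under the surface (VUS) in the space of all $C(C-1)$ error rates, introduced by Ferri, Hernández-Orallo and Salido in 2003. We determine which of the three properties this volume retains. Its chance level is $(C-1)^{C-1}/(C(C-1))!$. For an arbitrary confusion matrix we give an explicit formula and show that exact evaluation is #P-hard. For a soft classifier, we show that the region under the surface is an average of row-rescaled copies of a single polytope. This expresses the VUS as the mean of a $[0,1]$-valued statistic of $C-1$ instances per class. Finally, we prove that for every $C\ge3$ no forced-choice experiment, however many instances it uses, has the VUS (as a fraction of its maximum) as its probability of success. For all sufficiently large $C$ this remains true after any increasing affine rescaling.

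## 1. Introduction

### 1.1. Overview

A two-class classifier is described by two error rates, and the Area Under the ROC Curve (AUC) measures the set of operating points that it renders useless. Guessing gives the value $1/2$. Green's area theorem [3, 4] supplies the meaning of the other values: the AUC is the probability of correctly sorting two instances, one drawn from each class.

With $C$ classes there are $C(C-1)$ error rates, and all of them matter when costs and class priors are unrestricted [9]. Ferri *et al.* [2] therefore measured the volume of the useless operating points in this space. We call this the *full* Volume Under the Surface, or simply the VUS. It should be distinguished from the *diagonal* VUS, which keeps only the $C$ class-specific accuracies.

### 1.2. Background

For three classes, Ferri *et al.* [2] found that the VUS ranges from $1/180$ to $1/8$. They evaluated particular classifiers with a polytope algorithm and compared several approximations. To the best of our knowledge, no formula for the chance level or for the VUS of a confusion matrix has been available for general $C$, and no counterpart of Green's theorem has been proved or ruled out. Edwards *et al.* [10] studied a different hypervolume in the same space and showed that it degenerates for both near-guessing and near-perfect observers. Practical indices are usually averages over pairs of classes instead [11, 12].

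The diagonal VUS is better understood. Its forced-choice interpretation goes back to Scurfield [5] and Mossman [6]; see also He and Frey [7]. Recently, Feng *et al.* [8] obtained its formula for arbitrary class distributions by writing the region under the diagonal surface as an integral of simplices and applying mixed volumes. We follow their method in Section 4, with a different polytope. Section 5 shows that the forced-choice interpretation does not carry over to the full VUS.

### 1.3. Motivation

Our starting point is the analysis of Mullick *et al.* [1]. They examine an index by rescaling the rows of the confusion matrix, which models a change of class priors, and by computing its range as a function of $C$. They do not consider the VUS, but both operations prove useful for it. The range is governed by one polytope, the set of classifiers that are no better than guessing. Rescaling the rows of this polytope then generates the region under the surface of every soft classifier.

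**Example 1.** Suppose that two three-class classifiers both have accuracy $1/2$ on every class. The first divides its errors equally between the two wrong labels. The second sends all errors from class $i$ to class $i+1$, cyclically. No index of the class-specific accuracies can separate them, although each answer of the second excludes one class with certainty. Theorem 1 shows that their volumes are $177/1440$ and $215/1440$ of the maximum.

### 1.4. Contribution

Table 1 places the results next to earlier work.

*Table 1: Summary of contributions.*

| Topic | Earlier work | This article |
|---|---|---|
| Chance level | $C\le3$ [2] | Every $C$ (Lemma 1) |
| VUS of a confusion matrix | Polytope algorithm and approximations [2] | Explicit formula and #P-hardness (Theorems 1, 2) |
| VUS as an expectation | Diagonal VUS [8] | Full VUS (Theorem 3) |
| Forced-choice interpretation | Holds for the AUC and the diagonal VUS [3–8] | Fails for the full VUS for every $C\ge3$ (Theorem 4) |

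Section 2 gives the definitions, and Sections 3–5 contain the results and proofs. Section 6 discusses their use, and Section 7 states what remains open.

## 2. Desirable properties for a volume index

Let $\mathcal C=\{1,\dots,C\}$, $n=C-1$ and $d=Cn$, and write $x_+=\max(x,0)$.

**Definition 1.** A *rate matrix* is a row-stochastic $C\times C$ matrix $R$, where $R_{ij}$ is the fraction of class $i$ that is labelled $j$. It is obtained from a confusion matrix by normalizing the rows. It is *trivial* if all its rows are equal. We say that $R$ *dominates* $M$ if $R_{ij}\le M_{ij}$ for all $i\ne j$.

We use the $d$ off-diagonal entries as coordinates. The set $\mathcal R\subset\mathbb R^d$ of rate matrices is then a product of $C$ simplices, of volume $(n!)^{-C}$.

**Definition 2** (after Ferri *et al.* [2]). For a convex set $Z\subseteq\mathcal R$, let $D(Z)$ consist of the matrices in $\mathcal R$ that are dominated by a member of $Z$. The VUS of $Z$ is $\operatorname{vol}D(Z)$, and the *relative VUS* is $v=(n!)^C\operatorname{vol}D(Z)\in[0,1]$. We consider three cases.

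1. For *guessing*, $Z$ is the set of trivial matrices. We write $D_0$ and $v_0$.
2. For a *crisp classifier* with rate matrix $R$, the set $Z$ consists of the mixtures of $R$ with trivial matrices. We write $D(R)$ and $v(R)$.
3. A *soft classifier* is described by a *model* $P=(P_1,\dots,P_C)$, where $P_i$ is the distribution of its output on class $i$. Here $Z$ consists of the rate matrices of all randomized rules that turn the output into a label. We write $D(P)$ and $v(P)$.

For $C=2$, $v(P)$ is the area under the optimal ROC curve. The following conditions on an index are those of [1], where the first is traced to [13].

**Condition 1.** Multiplying the rows of the confusion matrix by positive numbers does not change the index.

**Condition 2.** The minimum and maximum of the index are the same for every $C$.

**Condition 3.** For $C\ge3$, the index stays bounded away from its minimum when the accuracy on one class tends to $0$ and the other accuracies tend to $1$.

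We also need a definition broad enough to cover possible extensions of Green's theorem.

**Definition 3.** A *forced-choice experiment* consists of an integer $N$, a distribution $\pi$ on $\mathcal C^N$, a finite set of answers, and a reward $\psi(\text{answer},\sigma)\in[0,1]$. A hidden label vector $\sigma$ is drawn from $\pi$. An observer who knows $P$ sees independent outputs $X_l\sim P_{\sigma_l}$, for $l=1,\dots,N$, and gives an answer. The *value* $\operatorname{Val}(P)$ is the largest achievable expected reward.

Sorting one or several instances per class, finding an odd one out, and answering with a list are all special cases.

We will repeatedly use Dirichlet's integral. For nonnegative integers $k_0,\dots,k_m$,

$$\int_{u\ge0,\ \sum u_i\le1}\frac{(1-\sum_iu_i)^{k_0}}{k_0!}\prod_{i=1}^m\frac{u_i^{k_i}}{k_i!}\,du=\frac1{(m+k_0+\dots+k_m)!}.\tag{1}$$

## 3. Analysis of the VUS of crisp classifiers

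Let $\mathcal F$ be the set of the $n^C$ maps $f:\mathcal C\to\mathcal C$ without fixed points. Such a map selects the off-diagonal position $(f(j),j)$ in each column $j$. Row $i$ then has $k_i(f)=n-|f^{-1}(i)|$ unselected off-diagonal positions, and $\sum_ik_i(f)=d-C$.

**Lemma 1.** *For every $C\ge2$, $\operatorname{vol}D_0=n^n/d!$.*

*Proof.* Put $r_j=\min_{i\ne j}M_{ij}$. A trivial matrix with common row $\delta$ dominates $M$ exactly when $\delta\le r$. Hence $M\in D_0$ if and only if $\sum_jr_j\ge1$.

Outside a null set, each minimum is attained in a unique row $f(j)$. Fix $f$ and $r$. The unselected entries of row $i$ exceed their column minima by nonnegative amounts, whose total is at most $u_i=1-\sum_{j\ne i}r_j$. Thus we need $u\ge0$, and the unselected entries contribute the volume $\prod_iu_i^{k_i}/k_i!$.

The affine map $r\mapsto u$ has determinant $\pm n$. Since $\sum_iu_i=C-n\sum_jr_j$, the condition $\sum_jr_j\ge1$ becomes $\sum_iu_i\le1$. The condition $r\ge0$ is then automatic, because $r_i=u_i+\sum_jr_j-1$. By (1), each of the $n^C$ maps contributes $1/(n\cdot d!)$. ∎

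For $C=2$ and $C=3$ this gives the known values $1/2$ and $1/180$. We now add one classifier to the trivial ones.

**Theorem 1.** *For a rate matrix $R$ and $f\in\mathcal F$, put*

$$\rho_f=\sum_jR_{f(j)j},\qquad A_f=\sum_{0\le c\le k(f)}\frac{(c_1+\dots+c_C)!}{c_1!\cdots c_C!}\prod_iR_{ii}^{c_i},$$

*where $c$ runs over integer vectors and $0^0=1$. Then*

$$\operatorname{vol}D(R)=\frac1{d!}\Big(n^n+\sum_{f\in\mathcal F}(1-\rho_f)_+\,A_f\Big).\tag{2}$$

*Proof.* For $M\in\mathcal R$ define

$$\delta_j(t)=\min_{i\ne j}(M_{ij}-tR_{ij}),\qquad\varphi(t)=t+\sum_j\delta_j(t).$$

Then $M\in D(R)$ if and only if some $t\in[0,1]$ satisfies $\delta(t)\ge0$ and $\varphi(t)\ge1$. Also, $M\in D_0$ if and only if $\varphi(0)\ge1$.

Let $M\in D(R)\setminus D_0$, and let $t>0$ be the first solution of $\varphi(t)=1$. Each $\delta_j(\cdot)$ is nonincreasing, so $\delta=\delta(t)\ge0$. Choose $f(j)$ to attain the $j$th minimum immediately to the left of $t$. The slope of $\varphi$ there is $1-\rho_f$, which must be positive. We can therefore write

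$$M_{ij}=\delta_j+tR_{ij}+s_{ij}\quad(i\ne j),\tag{3}$$

where

$$\delta\ge0,\quad t=1-\sum_j\delta_j>0,\quad s\ge0,\quad s_{f(j)j}=0,\quad\sum_{j\ne i}s_{ij}\le\delta_i+tR_{ii}.\tag{4}$$

The last inequality says that $M_{ii}\ge0$.

Conversely, suppose that $\rho_f<1$ and that (3) and (4) hold. Then $M\in D(R)$, $\delta(t)=\delta$ and $\varphi(t)=1$. For $t'<t$ we have

$$\varphi(t')\le1-(t-t')(1-\rho_f)<1.$$

So $M\notin D_0$, and $M$ determines $t$, $\delta$ and $s$. It also determines $f$, unless an unselected $s_{ij}$ vanishes. The sets given by (3) and (4), over all $f$ with $\rho_f<1$, therefore partition $D(R)\setminus D_0$ up to null sets.

For fixed $f$, the map from $\delta$ and the unselected $s_{ij}$ to $M$ is affine and block triangular. Its diagonal blocks are an identity matrix and $I-w\mathbf 1^{\mathsf T}$, where $w_j=R_{f(j)j}$. Its determinant is thus $1-\rho_f$. The piece belonging to $f$ has volume

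$$(1-\rho_f)\int_{\delta\ge0,\ \sum\delta_j\le1}\prod_i\frac{(\delta_i+tR_{ii})^{k_i}}{k_i!}\,d\delta .$$

By the binomial theorem and (1), the integral equals $A_f/d!$. Adding the volume in Lemma 1 proves (2). ∎

With the lower bound known, we can define the normalized index $\mathrm{nVUS}=(v-v_0)/(1-v_0)$. The next theorem checks it against the three conditions and determines the cost of computing it exactly.

**Theorem 2.** *For crisp classifiers the following statements hold.*

1. *The index nVUS satisfies Conditions 1, 2 and 3.*
2. *Computing the VUS exactly is #P-hard under Turing reductions, when $C$ is part of the input and the confusion matrix is written in binary.*

*Proof.* 1) The index depends only on the rate matrix. It lies in $[0,1]$, equals $0$ on trivial matrices, and equals $1$ on the identity. This gives Conditions 1 and 2. Now let $C\ge3$, and let $R_{jj}\to1$ for all $j\ne i$. Some $f\in\mathcal F$ never takes the value $i$. For this map $\rho_f\to0$ and $A_f\ge1$, so (2) gives Condition 3.

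2) As in Dyer and Frieze [16], we encode a knapsack count in a volume. Counting the perfect matchings of a bipartite graph is #P-hard [15]. Take such a graph with vertices $1,\dots,2h$ and edges $1,\dots,m$, where $h,m\ge2$. Give the edge $e$ with ends $i,j$ the weight $w_e=(m+1)^i+(m+1)^j$, and put $B=\sum_{i=1}^{2h}(m+1)^i$. No carries occur in base $m+1$, so an edge set $I$ has total weight $w(I)=B$ exactly when it is a perfect matching. Also, $w_e\le B-1$ for every $e$.

For $\tau\in\{B-1,B,B+1\}$, form a confusion matrix with $m+3$ classes whose only nonzero entries are among the following.

- Row $e\le m$ has $w_e$ in column $1+(e\bmod m)$ and $\tau-w_e$ in column $m+3$.
- Row $m+1$ has $\tau$ in column $m+2$.
- Rows $m+2$ and $m+3$ have $\tau$ in column $m+1$.

Every row sums to $\tau$. The diagonal vanishes, so $A_f=1$ for all $f$. A map that selects an entry $\tau$ contributes nothing to (2). This leaves $m$ choices in column $m+1$ and $m+1$ choices in column $m+2$. Each of the first $m$ columns offers one weight $w_e$ and $m+1$ zeros. The last column offers two zeros and the entries $\tau-w_e$. Hence

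$$\tau\sum_f(1-\rho_f)_+=m(m+1)\sum_I(m+1)^{m-|I|}\Big[2(\tau-w(I))_++\sum_e(w_e-w(I))_+\Big].$$

Take the second difference over the three values of $\tau$. The sum over $e$ cancels, and $(\tau-w(I))_+$ becomes the indicator of $w(I)=B$. The result is $2m(m+1)^{m-h+1}$ times the number of perfect matchings. By (2), three evaluations of the VUS determine this number. ∎

## 4. Analysis of the VUS of soft classifiers

For $b\in[0,\infty)^C$, let $b\circ M$ be the result of multiplying row $i$ of $M$ by $b_i$. This is the transformation in Condition 1. It is a linear map of $\mathbb R^d$ with determinant $\prod_ib_i^n$.

Given a model $P$, put $\lambda=\sum_iP_i$, and let $p(x)\in[0,1]^C$ be the vector of densities $dP_i/d\lambda$. Write $h_K(W)=\sup_{M\in K}\langle W,M\rangle$ for the support function of a set $K\subset\mathbb R^d$.

**Lemma 2.** *For every $W\in\mathbb R^d$,*

$$h_{D(P)}(W)=\int h_{p(x)\circ D_0}(W)\,d\lambda(x).$$

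*Proof.* Complete $W$ to a square matrix by putting $W_{ii}=(\max_{j\ne i}W_{ij})_+$. The matrices dominated by $R$ arise by moving part of each $R_{ii}$ to other entries of row $i$. The maximum of $\langle W,M\rangle$ over them is therefore $\sum_{i,j}W_{ij}R_{ij}$, with the diagonal included. Choosing the best label separately for each $x$ gives

$$h_{D(P)}(W)=\int\max_j\sum_ip_i(x)W_{ij}\,d\lambda(x),\qquad h_{D_0}(W)=\max_j\sum_iW_{ij}.$$

The completion of $W$ commutes with nonnegative row scaling. So the integrand equals $h_{D_0}(p(x)\circ W)=h_{p(x)\circ D_0}(W)$. ∎

We use the following properties of the mixed volume $V$ of $d$ nonempty compact convex sets in $\mathbb R^d$ [14, Section 5.1]. It is symmetric, nonnegative, monotone under inclusion, continuous in the Hausdorff metric, and positively homogeneous in each argument. A linear map applied to all arguments multiplies it by the absolute value of the determinant. Finally, for $s_l\ge0$,

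$$\operatorname{vol}\Big(\sum_ls_lK_l\Big)=\sum_{l_1,\dots,l_d}s_{l_1}\cdots s_{l_d}V(K_{l_1},\dots,K_{l_d}).\tag{5}$$

**Definition 4.** Call $\sigma\in\mathcal C^d$ *balanced* if it contains every label $n$ times. For $b^1,\dots,b^d\in[0,\infty)^C$ put

$$F=d!\,V(b^1\circ D_0,\dots,b^d\circ D_0),\qquad G=\sum_{\sigma\text{ balanced}}\ \prod_{l=1}^db^l_{\sigma_l}.$$

Let $H=F/G$ if $G>0$, and $H=0$ otherwise.

**Theorem 3.** *The symmetric function $H$ has the following properties.*

1. *It takes values in $[0,1]$.*
2. *If $X_1,\dots,X_d$ are independent, with $C-1$ of them drawn from each class, then $v(P)=\mathbb E\,H(p(X_1),\dots,p(X_d))$.*
3. *Its value is unchanged if the vectors $p(X_l)$ are replaced by the posterior probabilities under any positive class prior.*

*Proof.* 1) The set $\sum_ls_l\,b^l\circ\mathcal R$ is a product of simplices, of volume $\prod_i\big[(\sum_ls_lb^l_i)^n/n!\big]$. The coefficient of $s_1\cdots s_d$ in this polynomial is $G$. By (5),

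$$G=d!\,V(b^1\circ\mathcal R,\dots,b^d\circ\mathcal R).$$

Since $D_0\subseteq\mathcal R$, monotonicity gives $0\le F\le G$. In particular, $F=HG$ always.

2) We claim that

$$\operatorname{vol}D(P)=\frac1{d!}\int F(p(x_1),\dots,p(x_d))\,d\lambda^d.\tag{6}$$

For any nonnegative $p$ with finitely many values, the integral in Lemma 2 is the support function of a finite Minkowski sum. By (5), the volume of this sum is the right side of (6). Now approximate the actual $p$ uniformly by such functions. The support functions converge uniformly on the unit sphere, so the sums converge to the closure of the convex set $D(P)$, and their volumes converge to $\operatorname{vol}D(P)$. The right sides converge because $F$ is uniformly continuous on bounded sets. This proves (6).

By symmetry, $\mathbb EH=\int H\prod_lp_{\sigma_l}(x_l)\,d\lambda^d$ for every balanced $\sigma$. Averaging over the $d!/(n!)^C$ such vectors gives

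$$\mathbb EH=\frac{(n!)^C}{d!}\int HG\,d\lambda^d=v(P).$$

3) Passing to posteriors replaces $b^l_i$ by $c_l\beta_ib^l_i$, with all $c_l,\beta_i>0$. Both $F$ and $G$ are multiplied by $\prod_lc_l\prod_i\beta_i^n$. ∎

For $C=2$ the set $D_0$ is a right triangle, and $F(b,b')=\max(b_1b_2',b_2b_1')$. Then $H$ is the posterior probability of the more likely sorting of two instances, so Theorem 3 reduces to Green's theorem.

## 5. Analysis of the forced-choice interpretation

We now show that for $C\ge3$ there is no such reading, whichever statistic is used. The argument compares polynomials. On a finite output space, the expected reward of a fixed strategy is a polynomial in the model, and it is nonnegative on all models. We find a region on which the VUS equals a polynomial that becomes negative on other models.

Throughout this section $C\ge3$ and $J=\{2,\dots,C\}$. The output space is $\{1,\dots,K\}$. All classes in $J$ share a fixed distribution $q$, with $q_1,\dots,q_{K-1}>0$ and $q_K=0$. Class 1 has a variable distribution, now denoted by $p$, and we write $v(p)$ for the relative VUS.

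**Definition 5.** The distribution $p$ is *ordered* if $p_1/q_1\le\dots\le p_{K-1}/q_{K-1}$. For any $p$, let $g:(-\infty,1]\to[0,1]$ vanish on $(-\infty,0]$ and interpolate linearly the values

$$g(q_1+\dots+q_k)=p_1+\dots+p_k\qquad(0\le k<K).$$

The function $g$ is nondecreasing and depends linearly on $p$. It is convex when $p$ is ordered. The ordered distributions have nonempty interior in the probability simplex.

For $M\in\mathcal R$, $j\in\mathcal C$ and $S\subseteq J$, put

$$r_j=\min_{i\in J\setminus\{j\}}M_{ij},\qquad y(S)=1-\sum_{j\in\mathcal C\setminus S}r_j,\qquad m(S)=\sum_{j\in S}M_{1j}.$$

Let $\mathcal E$ be the event $y(\emptyset)\le0$, which involves only rows $2,\dots,C$. Call $S$ *violated* if $m(S)<g(y(S))$. On $\mathcal E$ the empty set is not violated.

In Lemmas 4 and 5, probabilities refer to a uniformly random $M\in\mathcal R$. We write $\omega=\Pr(\mathcal E)$, which is positive because $D_0\subseteq\mathcal E$.

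**Lemma 3.** *For every $p$, each dominated matrix lies in $\mathcal E$, so that $v(p)\le\omega$. If $p$ is ordered, a matrix in $\mathcal E$ is dominated if and only if no set is violated.*

*Proof.* Suppose a rule answers $j$ with probability $\hat p_j$ under $p$ and $\hat q_j$ under $q$. It dominates $M$ exactly when $\hat q_j\le r_j$ for all $j\in\mathcal C$ and $\hat p_j\le M_{1j}$ for all $j\in J$. The first set of inequalities implies $\mathcal E$, and also $\sum_{j\in S}\hat q_j\ge y(S)$.

Let $p$ be ordered. The least $p$-mass that can accompany a given $q$-mass is obtained by taking the outputs in their order. Hence a dominating rule gives

$$m(S)\ge\sum_{j\in S}\hat p_j\ge g\Big(\sum_{j\in S}\hat q_j\Big)\ge g(y(S)).$$

For the converse we use the greedy argument of Edmonds [17]. List $J$ as $j_1,\dots,j_n$, and put $S_l=\{j_1,\dots,j_l\}$. Represent the outputs $1,\dots,K-1$ by consecutive subintervals of $(0,1]$ of lengths $q_k$. Consider the rule that draws a uniform point from the interval of the observed output and answers $j_l$ if the point lies in $(y(S_{l-1}),y(S_l)]$. In all other cases, including output $K$, it answers 1. On $\mathcal E$ this rule satisfies

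$$\hat q\le r,\qquad\hat p_{j_l}=g(y(S_l))-g(y(S_{l-1})).$$

Suppose that no set is violated. Given $w\in[0,\infty)^J$, choose the listing so that $w_{j_1}\ge\dots\ge w_{j_n}$, and put $w_{j_{n+1}}=0$. Then

$$\sum_{j\in J}w_jM_{1j}=\sum_l(w_{j_l}-w_{j_{l+1}})\,m(S_l)\ge\sum_l(w_{j_l}-w_{j_{l+1}})\,g(y(S_l))=\sum_{j\in J}w_j\hat p_j.$$

By the separation theorem, $(M_{1j})_{j\in J}$ is coordinatewise at least some convex combination of these $n!$ vectors $\hat p$. The corresponding mixture of rules dominates $M$. ∎

Volumes defined by subset inequalities of this kind are known to be polynomial in their right-hand sides [19]. We need an expression that can also be evaluated when $p$ is not ordered.

Let $\mathcal A$ be a family of nonempty subsets of $J$. Give a chain $S_1\subsetneq\dots\subsetneq S_l$ in $\mathcal A$ the sign $(-1)^l$. Let $\mu_{\mathcal A}(S)$ be the signed number of chains with largest member $S$, where the empty chain gives $\mu_{\mathcal A}(\emptyset)=1$. Adding or removing $U$ at the top of a chain reverses its sign, so

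$$\sum_{S\subseteq U}\mu_{\mathcal A}(S)=0\qquad(U\in\mathcal A).\tag{7}$$

With $\mathcal V$ the family of violated sets, define

$$\chi=\sum_{S\subseteq J}\mu_{\mathcal V}(S),\qquad T(p)=\mathbb E[\chi\mid\mathcal E].$$

**Lemma 4.** *The function $T$ is a polynomial on the whole simplex of distributions $p$. For ordered $p$, $v(p)=\omega T(p)$.*

*Proof.* Fix rows $2,\dots,C$ so that $\mathcal E$ holds, and fix a chain $S_1\subsetneq\dots\subsetneq S_l$ of nonempty sets. The entries of the first row are distributed as the exchangeable spacings of $n$ independent uniform points in $[0,1]$. So $m(S_1),\dots,m(S_l)$ are jointly distributed as the order statistics of ranks $|S_1|,\dots,|S_l|$.

The probability that the whole chain is violated is thus the probability that, for each $i$, at least $|S_i|$ points fall below $g(y(S_i))$. For every $p$ these thresholds lie in $[0,1]$ and are nondecreasing in $i$. The probability is therefore a fixed sum of multinomial probabilities whose cell probabilities are affine in $p$. This is a polynomial of degree at most $n$, with coefficients bounded uniformly in the fixed rows. Summing over chains and averaging over those rows proves the first claim.

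Now let $p$ be ordered. If $\mathcal V$ is empty, then $\chi=1$. By Lemma 3 it remains to show that $\chi=0$ otherwise. We use the closure argument for Möbius functions [18].

Since $g$ is convex and $r\ge0$, the function $\Phi(S)=m(S)-g(y(S))$ is submodular. Let $S^*\in\mathcal V$ minimize it over all subsets of $J$. Then

$$\Phi(S\cup S^*)\le\Phi(S)+\Phi(S^*)-\Phi(S\cap S^*)\le\Phi(S).$$

So $S\cup S^*\in\mathcal V$ for every $S\in\mathcal V\cup\{\emptyset\}$. For $U\in\mathcal V$ containing $S^*$, let $\nu(U)$ be the sum of $\mu_{\mathcal V}(S)$ over all $S$ with $S\cup S^*=U$. By (7),

$$\sum_{U'\in\mathcal V,\ S^*\subseteq U'\subseteq U}\nu(U')=\sum_{S\subseteq U}\mu_{\mathcal V}(S)=0.$$

Induction on $|U|$ gives $\nu(U)=0$. Hence $\chi=\sum_U\nu(U)=0$. ∎

Next we evaluate $T$ at distributions that are not ordered. Let $B_s(a)$ be the probability of at least $s$ successes in $n$ independent trials with success probability $a$.

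**Lemma 5.** *Let $0\le\theta<1$ and $0\le a\le1$. Take*

$$q=(\theta,\varepsilon,1-\theta-\varepsilon,0),\qquad p=(0,a,0,1-a),$$

*omitting the first output if $\theta=0$. As $\varepsilon\to0^+$, $T(p)$ converges to*

$$L_\theta(a)=\sum_{s=0}^n\binom nsB_s(a)\sum_{k=0}^s(-1)^{s-k}\binom sk\eta_k,\tag{8}$$

*where $\eta_k=\Pr(y(U)\le\theta\mid\mathcal E)$ for any $U\subseteq J$ of size $k$.*

*Proof.* Fix $M\in\mathcal E$ and put $\mathcal U=\{S:y(S)>\theta\}$. This family is closed under taking supersets and does not contain $\emptyset$. For small $\varepsilon$, the value $g(y(S))$ is $a$ on $\mathcal U$ and $0$ elsewhere. A nonempty chain is then violated exactly when it lies in $\mathcal U$ and its largest member satisfies $m(S)<a$. The latter event has probability $B_{|S|}(a)$ and is independent of rows $2,\dots,C$. By bounded convergence,

$$T(p)\to\sum_SB_{|S|}(a)\,\mathbb E[\mu_{\mathcal U}(S)\mid\mathcal E].$$

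The sum $\sum_{S\subseteq U}\mu_{\mathcal U}(S)$ equals $0$ for $U\in\mathcal U$, by (7). For $U\notin\mathcal U$ it equals $1$, since only the empty chain contributes. Inclusion–exclusion gives

$$\mu_{\mathcal U}(S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\mathbf 1[y(U)\le\theta].$$

Taking expectations and using the symmetry among the classes in $J$ proves (8). ∎

We can now settle the question about Green's theorem. Its first part allows the statistic to depend on the model in any way. Some restriction on the values is then necessary, since otherwise the constant $v(P)$ would qualify.

**Theorem 4.** *The following statements hold.*

1. *Let $C\ge3$ and let $\Lambda\subset[0,1]$ be countable. There is a model $P$ with three outputs such that $v(P)$ is not the expectation of any $\Lambda$-valued function of finitely many independent instances from each class. In particular, for some model $v(P)$ is not the probability of any event determined by such instances.*
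2. *A forced-choice experiment with $\operatorname{Val}(P)=v(P)$ for all $P$ exists if and only if $C=2$.*
3. *For all sufficiently large $C$, there is no forced-choice experiment with $\operatorname{Val}(P)=\alpha v(P)+\beta$ for all $P$, whatever the constants $\alpha>0$ and $\beta$.*

*Proof.* 1) Apply Lemma 5 with $\theta=0$. For $i\in J$ we have $r_j\le M_{ij}$ for all $j\ne i$. Therefore $y(\{i\})\ge M_{ii}>0$ almost surely. So $\eta_0=1$ and $\eta_k=0$ for $k\ge1$, which gives

$$L_0(a)=\sum_{s=0}^n(-1)^s\binom nsB_s(a).$$

We have $L_0(0)=1$, whereas

$$\int_0^1L_0(a)\,da=\sum_{s=0}^n(-1)^s\binom ns\Big(1-\frac s{n+1}\Big)=0.$$

The last sum vanishes because it is an $n$th difference of an affine function and $n\ge2$. Hence $L_0$ is negative somewhere in $[0,1]$. For example, $L_0(a)=(1-a)(1-3a)$ when $C=3$. We can thus fix $q=(\varepsilon,1-\varepsilon,0)$ so that $T(p^*)<0$ for some distribution $p^*$.

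On three outputs there are only countably many $\Lambda$-valued functions of finitely many instances. The expectation of each is a polynomial in $p$ that is nonnegative at $p^*$. It therefore differs from $\omega T$, and agrees with it only on a null subset of the simplex. Choose an ordered $p$ outside all these null sets. By Lemma 4, $v(p)=\omega T(p)$ is none of these expectations.

2) For $C=2$ this is Green's theorem. Let $C\ge3$ and fix an experiment. On a finite output space its value is attained by a deterministic strategy $A$. Draw independent instances $X_{i,l}\sim P_i$ for $i\in\mathcal C$ and $l\le N$. The value is the expectation of

$$\sum_\sigma\pi(\sigma)\,\psi\big(A(X_{\sigma_1,1},\dots,X_{\sigma_N,N}),\sigma\big).$$

This statistic takes values in a finite set $\Lambda\subset[0,1]$ that depends only on the experiment. The first statement supplies a model with $\operatorname{Val}(P)\ne v(P)$.

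3) We first show that $T$ can exceed 1 when $n$ is large. Condition on $\mathcal E$, and put $t=-y(\emptyset)$ and $u_i=y(\{i\})$ for $i\in J$. Then

$$r_i=u_i+t\ \ (i\in J),\qquad r_1=1-\sum_{i\in J}u_i-(n-1)t,\qquad y(S)=\sum_{i\in S}u_i+(|S|-1)t.$$

Let $f(j)\in J\setminus\{j\}$ be the row attaining $r_j$, and put $k_i=n-|f^{-1}(i)|$. Integrate out the unselected entries as in Lemma 1. Given $f$, the density of $(u,t)$ is then proportional to $\prod_{i\in J}u_i^{k_i}$ on the region $u,t,r_1\ge0$. So $(u,(n-1)t,r_1)$ has the Dirichlet distribution with parameters $(k_i+1)_{i\in J},1,1$, whose sum is $n^2+1$. Consequently,

$$\mathbb E[nu_i\mid f]=\frac{n\,(n+1-|f^{-1}(i)|)}{n^2+1},\qquad\operatorname{Var}(nu_i\mid f)\le\frac{n^2(n+1)}{(n^2+1)^2},\qquad\mathbb E[nt]=\frac n{(n-1)(n^2+1)}.$$

By symmetry, $\mathbb E|f^{-1}(i)|=(n+1)/n$. It follows that $n\,y(S)\to|S|$ in probability as $n\to\infty$, for each fixed size of $S$.

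Take $\theta=3/(2n)$ and $a=16/n^2$ in Lemma 5. Then $\eta_0=1$, $\eta_1\to1$, and $\eta_k\to0$ for each $k\ge2$. The inner sum in (8) tends to $(-1)^s(1-s)$ and is at most $2^s$ in absolute value. Since $na\to0$, the factor $\binom nsB_s(a)$ tends to $16^s/(s!)^2$. By the union bound it never exceeds this limit. Dominated convergence gives

$$L_\theta(a)\to\sum_{s\ge0}(-1)^s(1-s)\frac{16^s}{(s!)^2}>1.$$

For the inequality, the terms with $s\le10$ add up to more than $1.01$. The remaining terms alternate in sign, decrease in size, and begin with a positive one. Thus, for every sufficiently large $C$, there are distributions $q$ and $p^*$ on four outputs with $T(p^*)>1$.

Suppose that $\operatorname{Val}=\alpha v+\beta$ with $\alpha>0$. For this $q$, the value is the maximum of finitely many polynomials in $p$, one for each deterministic strategy. By Lemma 4, this maximum equals $\alpha\omega T+\beta$ on a set of positive measure. So one of the polynomials is identically $\alpha\omega T+\beta$. Using its strategy at $p^*$ gives

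$$\alpha v(p^*)+\beta\ge\alpha\omega T(p^*)+\beta>\alpha\omega+\beta .$$

This contradicts the bound $v\le\omega$ in Lemma 3. ∎

## 6. Discussion on the applicability of the VUS

Table 2 lists the range given by Lemma 1. The chance level falls very quickly, so values of the VUS for different numbers of classes should not be compared directly. The index nVUS has fixed end points, but this alone does not make its intermediate values comparable.

*Table 2: Range of the VUS.*

| $C$ | Minimum | Maximum | $v_0$ |
|---|---|---|---|
| 2 | $1/2$ | $1$ | $1/2$ |
| 3 | $1/180$ | $1/8$ | $2/45$ |
| 4 | $27/12!$ | $1/6^4$ | $\approx7.3\times10^{-5}$ |
| 5 | $256/20!$ | $1/24^5$ | $\approx8.4\times10^{-10}$ |

For a single confusion matrix with few classes, formula (2) removes the need for approximations. Its outer sum has 8 terms for three classes, 81 for four, and 1024 for five. We recommend nVUS in this range when the destination of an error matters, as in Example 1. For unrestricted $C$, Theorem 2 rules out an exact polynomial-time method unless every #P function can be computed in polynomial time.

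For soft classifiers, Theorem 3 gives an unbiased estimate of $v(P)$ that is unaffected by the class priors. It requires the true posteriors given the output, and we make no claim for miscalibrated scores. Theorem 4 shows that its statistic cannot be replaced by a proportion of correctly sorted tuples, even with fractional credit for ties. When a forced-choice interpretation is required, the diagonal VUS provides one, at the price of ignoring where the errors go.

## 7. Conclusion and future works

We have determined the chance level of the full VUS for every number of classes, its value on every confusion matrix, and a representation as an expectation for every soft classifier. We have also shown that Green's area theorem holds for this volume only when $C=2$.

The stronger statement that excludes affine rescalings is proved only for sufficiently large $C$, and the proof gives no explicit threshold. Whether a rescaled forced-choice interpretation exists for small $C$, in particular for $C=3$, remains open. The hardness proof uses exponentially large counts, so the complexity of exact evaluation on test sets of polynomial size is also open.
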